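# Fallback Policies Attain the Parametric Rate in Worst-Case Offline Reinforcement Learning under Linear Realizability of a Bounded Regularization Path

Claude

*Autonomous unpublished manuscript*

## Abstract

When only the solutions of a few control problems are realizable, known $\epsilon^{-2}$ guarantees for offline reinforcement learning (RL) need an action gap or coverage of a whole class of policies. We remove both requirements for linear function approximation, in the worst-case framework that allows arbitrary data support. We assume that the behavior policy is known, and that bounded linear classes contain the saddle points of a regularized Lagrangian, with occupancies restarted from the data, at $O(\log(1/\epsilon))$ regularization strengths. Then $\tilde O(\epsilon^{-2})$ samples suffice. The learned policy starts with the weakest regularization and falls back to a stronger one whenever it reaches a state where its estimate is unreliable. A variant, realizing polylogarithmically many other functions, needs $\epsilon^{-2-o(1)}$ samples under restart coverage of one optimal policy alone. For the first Lagrangian and a logarithmic effective horizon, we prove matching lower bounds: with $m$ strengths the optimal exponent is $2+1/(2^m-1)$, and a restriction on the classes beyond their log-cardinality is necessary.

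## 1 Introduction

A central aim of offline RL theory is to learn an $\epsilon$-optimal policy from $O(\epsilon^{-2})$ samples under realizability and partial coverage alone. Miyaguchi (2024) approaches this aim through the *worst-case policy value*, which credits no reward after the policy leaves the data support. His bound has order $\epsilon^{-2}$ and contains two coverage quantities. The first bounds the density ratio of one optimal policy restarted from the data distribution; we call this *restart coverage*. The second, $\tilde C_\infty$, is a supremum over all candidate policies, and even its localized versions range over all near-optimal ones.

The second quantity reflects a real obstacle. Estimation error decides how near-ties between actions are broken, and a sequence of such decisions can lead to states that the data barely cover. Regularization stabilizes these decisions but introduces bias. Balancing the two effects at one regularization strength has so far given slow rates (Zhan et al., 2022).

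We let the regularization strength change during deployment. At strength $\alpha$, the bias is of order $\alpha$, and the estimated policy is unreliable on states of mass about $1/(n\alpha^2)$. If the learner can recognize these states, it can hand control there to a larger strength $\alpha'$, at a cost of about $\alpha'/(n\alpha^2)$. Along a geometric sequence starting from $\alpha\approx n^{-1/2}$, these costs sum to $O(n^{-1/2})$.

We obtain three results. The upper bounds assume a known behavior policy and exact realizability.

i) **The parametric rate** (Corollary 5.1). Suppose that $d$-dimensional linear classes, with weights bounded by $B$, contain $O(\log(1/\epsilon))$ regularized saddle points. Then $\tilde O(d^2B^5H^7\epsilon^{-2})$ samples suffice, where $H$ is the effective horizon.

ii) **Coverage of one policy** (Theorem 5.2). In i), $B$ must bound the restarted density ratios of all the regularized policies. With a different Lagrangian, whose polylogarithmically many components must be realizable, restart coverage of one optimal policy gives the rate $\epsilon^{-2-o(1)}$.

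iii) **Lower bounds** (Theorems 6.1 and 6.2). For the Lagrangian in i) and $H\asymp\ln n$, we determine the minimax risk for every fixed number of strengths and every choice of them, up to logarithms. We also show that without a restriction such as linearity, realizing the entire path does not improve on $\epsilon^{-3}$.

**Table 1: Guarantees without completeness or all-policy realizability.** Only the dependence on $\epsilon$, gaps and $\tilde C_\infty$ is shown. The assumptions are not nested. Earlier rows allow arbitrary finite classes, while ours need a small envelope coefficient (Definition 3.1) and a known behavior policy.

| Method | Coverage | Realizable functions | Samples |
|---|---|---|---|
| Zhan et al. (2022) | regularized optimum | one regularized pair | $\epsilon^{-6}$ |
| Chen and Jiang (2022); Ozdaglar et al. (2023) | an optimal policy | unregularized pair | $\epsilon^{-2}C_{\rm gap}^{-2}$ |
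| Uehara et al. (2023) | an optimal policy | unregularized pair | $\epsilon^{-2-4/\beta_{\rm gap}}$ |
| Miyaguchi (2024) | restarted optimum and all candidates | unregularized solution | $\tilde C_\infty^2\epsilon^{-2}$ |
| Corollary 5.1 | restarted regularized optima | $O(\log\frac1\epsilon)$ pairs | $\epsilon^{-2}$ |
| Theorem 5.2 | restarted optimum | $\operatorname{polylog}\frac1\epsilon$ functions | $\epsilon^{-2-o(1)}$ |

Sections 2 and 3 give background and notation. Section 4 defines the functions to be realized, Section 5 gives the algorithm, and Section 6 gives the lower bounds. The appendices contain the remaining proofs.

## 2 Related Work

The rate $\epsilon^{-2}$ is available under partial coverage if the classes satisfy a completeness condition or represent the value of every candidate policy (Jiang and Huang, 2020; Xie et al., 2021; Rashidinejad et al., 2023). Table 1 lists results without these assumptions. Mao (2023) instead adds a covering distribution. Liu, Snyder and Wei (2026) obtain $\epsilon^{-2}$ for a regularized objective. For the unregularized objective, they show that near-ties defeat $Q^*$-realizability even with Bellman completeness. To our knowledge, Corollary 5.1 is the first gap-free $\tilde O(\epsilon^{-2})$ bound for the unregularized objective whose coverage and realizability assumptions both concern only logarithmically many policies.

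Several ingredients are borrowed:

- The nonnegative value variable, its quadratic regularizer and the restart distribution come from Miyaguchi (2024); see also Huang and Jiang (2022) and Ozdaglar et al. (2023). The regularizer on the weights follows Zhan et al. (2022).
- Fast rates for strongly convex–concave problems are standard (Zhang et al., 2021).
- Our envelope coefficient is a version of the disagreement coefficient (Hanneke, 2007; Foster et al., 2021).
- Using the least regularized reliable estimate recalls Lepski (1991). Doubly exponential grids like ours occur in batched bandits (Perchet et al., 2016).
- The lower bounds hide structure in a random partition, as in Foster et al. (2022) and Liu et al. (2026).

The new ingredients are the fallback policy and its analysis, the split Lagrangian, and hard instances that realize a prescribed part of the regularization path.

## 3 Preliminaries

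**Environment and data.** The MDP has finite state and action spaces, rewards in $[0,1]$ with mean $r(s,a)$, discount $\gamma$, and initial distribution $p_0$. Put $H=1/(1-\gamma)$. We observe $n\ge8$ independent transitions with $(s,a)\sim\mu(s)\beta(a|s)$. The learner knows $p_0$ and $\beta$, but not $\mu$ or its support.

We write $\mathcal Tv(s,a)$ for the expected value of $v$ at the next state, and $\mathcal T_*$ for the adjoint. For functions of $(s,a)$, $\mathbb E$ and $\|\cdot\|$ refer to $\mu\beta$. The norm $\|\cdot\|_\varrho$ is that of $L^2(\varrho)$, and $|\varrho|$ is the total mass of $\varrho$. Define

$$\bar f(s)=\sum_a\beta(a|s)f(s,a),\qquad \nu=p_0+\mu,\qquad \bar\mu=\mu+\gamma\mathcal T_*(\mu\beta),\qquad e_v=r+H(\gamma\mathcal Tv-v).$$

The letter $c$ denotes positive universal constants.

**Worst-case value.** Let $t_\perp$ be the first time at which $(s_t,a_t)\notin\operatorname{supp}(\mu\beta)$. For a possibly history-dependent policy, put

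$$\tilde J(\pi)=(1-\gamma)\,\mathbb E^\pi\sum_{t<t_\perp}\gamma^tr_t .$$

This is the worst-case value of Miyaguchi (2024, Theorem 4.1). Let $\tilde v^*\in[0,1]^{\mathcal S}$ be its optimal value function and $\tilde J^*=\langle p_0,\tilde v^*\rangle$. The ordinary value satisfies $J\ge\tilde J$. If an ordinary optimal policy stays in the support, then $J^*=\tilde J^*$, so our upper bounds also control $J^*-J(\pi)$.

Fix a stationary worst-case optimal policy $\pi^*$ that takes supported actions on $\operatorname{supp}\mu$. For an initial measure $\sigma$, let $d_\sigma$ be its discounted state-action occupancy before $t_\perp$, multiplied by $1-\gamma$. Then $|d_\sigma|\le|\sigma|$, and telescoping gives

$$\langle\sigma,\tilde v^*-v\rangle=\langle d_\sigma,e_v\rangle\qquad\text{if }v=0\text{ off }\operatorname{supp}\mu.\tag{1}$$

Set $v_0=\tilde v^*$ and $f_0=d_{\nu+\tilde v^*\bar\mu}/(\mu\beta)$. The *restart coefficient* is $B^*=\|f_0\|_\infty$, which is finite for every data support. In Miyaguchi's notation, $f_0=\tilde f^{\pi^*}+\breve f^{\pi^*}$.

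**Definition 3.1 (Envelope coefficient).** *For a function class $\mathcal G$ and a measure $\varrho$,*

$$\theta(\mathcal G,\varrho)=\sup_{g_0\in\mathcal G,\ \varepsilon>0}\ \frac1{\varepsilon^2}\int\sup_{g\in\mathcal G:\ \|g-g_0\|_\varrho\le\varepsilon}(g-g_0)^2\,d\varrho .$$

Always $\theta(\mathcal G,\varrho)\le|\mathcal G|$. If $\mathcal G$ lies in a $d$-dimensional linear space, then $\theta(\mathcal G,\varrho)\le d$ for every $\varrho$, by Cauchy–Schwarz in an orthonormal basis.

## 4 Regularized Lagrangians

We call the saddle point at one regularization strength a *rung*. Value variables in this section are nonnegative and vanish off $\operatorname{supp}\mu$. Weight variables are defined on $\operatorname{supp}(\mu\beta)$.

### 4.1 Plain Rungs

For $\alpha\in(0,1]$ and $v,f\ge0$, let

$$K_\alpha(v,f)=\langle\nu,v\rangle+\tfrac12\|v\|_{\bar\mu}^2+\mathbb E[fe_v]-\tfrac\alpha2\|f\|^2 .$$

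Up to the scaling of $v$, this is Miyaguchi's regularized Lagrangian plus the terms $\langle p_0,v\rangle$ and $-\frac\alpha2\|f\|^2$. It is strongly convex–concave. Its unique saddle point $(v_\alpha,f_\alpha)$, the *plain rung*, is characterized by

$$\alpha f=(e_v)_+,\tag{2}$$

$$\mu\bar f\le(\nu+v\bar\mu)/H+\gamma\mathcal T_*(\mu\beta f),\quad\text{with equality where }v>0.\tag{3}$$

**Lemma 4.1.** *We have $\bar f_\alpha\ge1/H$ wherever $v_\alpha>0$, and $v_\alpha\le\tilde v^*\le v_\alpha+\alpha\|f_\alpha\|_\infty$.*

*Proof.* The first claim follows from (3) and $\nu\ge\mu$. By (2), every state with $v_\alpha>0$ therefore has a supported action with $e_{v_\alpha}\ge0$. So $v_\alpha$ is a subsolution of the Bellman equation for $\tilde v^*$, and $v_\alpha\le\tilde v^*$. For the last inequality, apply (1) to a point mass and use (2). □

### 4.2 Split Rungs

Lemma 4.1 bounds the bias at every state, provided that $f_\alpha$ is bounded. Imposing a cap $f\le B$ would leave only an average bound on the bias. That is insufficient, because a fallback may occur exactly where the bias is large. We therefore give the program several capped *branches*. A starting state that is poorly served by one branch may pay a toll to use a later one.

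Fix $B\ge\max\{1,2B^*\}$ and $\alpha\in[n^{-1/2},1]$, and put

$$I=\lceil\log_2n\rceil,\qquad \ell=\ln(1+nB),\qquad \lambda=\frac1{\alpha\sqrt n},\qquad\psi(t)=\int_0^t\ln(1+nu)\,du.$$

Branch $i\le I$ has a value $v_i\ge0$, a weight $f_i\in[0,B]$ and a share $x_i:\mathcal S\to[0,1]$, with $\sum_ix_i=1$. Off $\operatorname{supp}\nu$ we set $x_1=1$. Define

$$K^{\rm sp}_\alpha=\sum_{i=1}^I\Big\{\langle\nu x_i,\,v_i-3i\ell\alpha\rangle+\tfrac\lambda2\|v_i\|_{\bar\mu}^2+\mathbb E[f_ie_{v_i}]-\alpha\,\mathbb E\psi(f_i)-\tfrac\alpha2\|x_i\|_\nu^2\Big\}.$$

This is strongly convex in $v$ and strongly concave in $(f,x)$. Its saddle point is the *split rung*.

**Lemma 4.2.** *Every branch of the split rung satisfies*

$$\begin{gathered}v_i\le\tilde v^*,\qquad f_i\le B,\qquad e_{v_i}\ge0\ \text{ where }f_i>0,\\ \mu\bar f_i\ge\nu x_i/H+\gamma\mathcal T_*(\mu\beta f_i)\ \text{ where }v_i>0.\end{gathered}\tag{4}$$

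*Moreover, let $u(s)=v_{i(s)}(s)$ for any selection with $x_{i(s)}(s)>0$. For every measure $\sigma\le L\nu$,*

$$\langle\sigma,\tilde v^*-u\rangle\le4I\ell\alpha|\sigma|+8L\ell/\sqrt n.\tag{5}$$

*Proof (sketch).* The policy $\pi^*$ fits into half of any branch's capacity. As a result, the total bias caused by a branch's cap is proportional to the mass using that branch. The tolls then halve the remaining mass from one branch to the next. The last branch is nearly empty, and every state could afford it. See Appendix A for the full proof. □

A plain rung with $f_\alpha\le B$ also satisfies (4), with $I=1$ and $x_1\equiv1$. We can thus treat both kinds together.

## 5 Fallback Minimax Reinforcement Learning

Fix a *ladder* $0<\alpha_1<\dots<\alpha_m\le1$, and set $\alpha_0=0$ and $\alpha_{m+1}=1$. The learner has classes $\mathcal V\subset[0,1]^{\mathcal S}$ and $\mathcal F\subset[0,B]^{\mathcal S\times\mathcal A}$, with $B\ge1$. The classes may differ between rungs. We use one of the following assumptions, with $\theta\ge1$.

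**Assumption 5.1 (Plain).** *For each $k\in\{1,\dots,m\}$, $v_{\alpha_k}\in\mathcal V$ and $f_{\alpha_k}\in\mathcal F$. Also $\theta(\mathcal F,\mu\beta)\le\theta$.*

**Assumption 5.2 (Split).** *We have $B\ge2B^*$ and $\alpha_1\ge n^{-1/2}$. The values and shares of each split rung belong to $\mathcal V$, and its weights belong to $\mathcal F$. Also $\theta(\mathcal V,\nu)\le\theta$ and $\theta(\sqrt{\mathcal F},\mu\beta)\le\theta$, where $\sqrt{\mathcal F}=\{\sqrt f:f\in\mathcal F\}$.*

The functions to be realized do not depend on the other members of the classes, so no closure property is involved.

Let $\mathcal N$ bound the sizes of internal sup-norm nets of $\mathcal V$ at scale $1/n$ and of $\mathcal F$ at scale $B/n$. Put $\iota=\ln(3m\mathcal N/\delta)$. Suppose that $\mathcal V$ and $\mathcal F$ (or $\sqrt{\mathcal F}$ in the split case) lie in $d$-dimensional linear spaces. Then we may take $\theta=d$ and $\mathcal N=(1+4n)^d$.

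### 5.1 Confidence Sets

Fix a rung, and write $K$ for its Lagrangian and $h$ for the maximizing variable, either $f$ or $(f,x)$. Form $\hat K$ by keeping the $p_0$ terms exact and replacing the others with sample averages. In particular, $\|v\|_{\bar\mu}^2$ is estimated through $v(s)^2+\gamma v(s')^2$. Let every component range over its class, with shares summing to one, and define

$$\hat G(h)=\inf_v\hat K(v,h),\qquad\mathcal C=\{h:\hat G(h)\ge\sup\hat G-\zeta\}.$$

With $W=H+5I\ell$, the slack is

$$\zeta=\frac{288B^2H^2\iota}{n\alpha}\ \ \text{(plain)},\qquad\zeta=\frac{576I^2B^2W^2\iota}{n}\Big(\frac1\alpha+\frac1\lambda\Big)\ \ \text{(split)}.$$

**Lemma 5.1.** *Under either assumption, with probability at least $1-\delta$, every rung $(v_*,h_*)$ satisfies $h_*\in\mathcal C$ and $K(v_*,h_*)-K(v_*,h)\le4\zeta$ for all $h\in\mathcal C$.*

The proof is in Appendix B.1. Let $f_i^-$ and $f_i^+$ be the pointwise infimum and supremum of the $i$th weight over $\mathcal C$, and define $x_i^-$ likewise. For plain rungs, $x_1^-\equiv1$.

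### 5.2 Policy Extraction

Put $\tau=\lceil H\ln n\rceil$ and $\kappa=1+1/\tau$. Branch $i$ is *open* at $s$ if $x_i^-(s)\ge1/(2I)$. It is *reliable* at $s$ if

$$0<\overline{f_i^+}(s)\le\kappa\,\overline{f_i^-}(s).$$

The *fallback policy* $\hat\pi$ remembers one branch of one rung. It begins by calling rung 1, and follows these rules.

1. A call to rung $k\le m$ adopts the first branch of that rung that is open at the current state. If there is none, it calls rung $k+1$.
2. If the current branch $i$ is reliable at the current state, the policy draws an action with probability proportional to $\beta(a|s)f_i^-(s,a)$ and keeps the branch. Otherwise it calls the next rung.
3. After a call to rung $m+1$, the policy acts arbitrarily.

Calls take no time. Define the *failure mass* of rung $k$ by

$$\phi_k=\nu\{\text{no branch is open}\}+\sum_i\mathbb E_\mu\big[\bar f_i\,\mathbb I\{v_i>0,\ i\text{ is unreliable}\}\big].$$

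**Lemma 5.2 (Fallback).** *Suppose that every rung satisfies (4) and $h_*\in\mathcal C$. Put $L_k=(3I^2BH)^{k-1}$. There are measures $\sigma_1,\dots,\sigma_{m+1}$ with*

$$|\sigma_k|\le1,\qquad\sigma_k\le eL_k\nu,\qquad|\sigma_{k+1}|\le2eIHL_k\phi_k,$$

*and selections $u_k$ from rung $k$ as in Lemma 4.2, with $u_{m+1}=0$, such that*

$$\tilde J^*-\tilde J(\hat\pi)\le\frac1n+\sum_{k=1}^{m+1}\langle\sigma_k,\tilde v^*-u_k\rangle.$$

*Proof (sketch).* A reliable branch plays only actions of positive true weight, and these do not decrease its value in expectation. Value is therefore lost only at calls. A reliable branch also inflates the true action probabilities by at most $\kappa$, so its visits are dominated by the true occupancy. The restart term in (4) passes this domination on to the next rung. See Appendix B.2 for the full proof. □

### 5.3 Sample Complexity Analysis

**Theorem 5.1.** *Under Assumption 5.1, with probability at least $1-\delta$,*

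$$\tilde J^*-\tilde J(\hat\pi)\le\frac1n+B\alpha_1+B\sum_{k=1}^m\alpha_{k+1}\min\Big\{1,\frac{(3BH)^{k-1}\Gamma}{n\alpha_k^2}\Big\},\qquad\Gamma=cB^2H^6\theta\iota\ln^2n.$$

*Proof.* Work on the event of Lemma 5.1 and fix a rung $(v,f)$. By strong concavity, every member of $\mathcal C$ is within squared distance $8\zeta/\alpha_k$ of $f$. Hence $\|f^+-f^-\|^2\le32\theta\zeta/\alpha_k$. At an unreliable state of $\operatorname{supp}\mu$,

$$\bar f\le\overline{f^+}\le(\tau+1)\big(\overline{f^+}-\overline{f^-}\big).\tag{6}$$

Where $v>0$, Lemma 4.1 also gives $\bar f\le H\bar f^{\,2}$. By Jensen's inequality,

$$\phi_k\le H(\tau+1)^2\|f^+-f^-\|^2\le\frac{cB^2H^5\theta\iota\ln^2n}{n\alpha_k^2}.$$

Now apply Lemma 5.2, using $\tilde v^*-u_k\le B\alpha_k$ from Lemma 4.1. □

The factor $(3BH)^{k-1}$ is the distribution shift accumulated over successive fallbacks. A sufficiently steep geometric ladder outgrows it.

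**Corollary 5.1 (Parametric rate).** *Let $\epsilon\in(0,1)$, and let the ladder consist of the numbers $\alpha_k=\frac{\epsilon}{3B}(6BH)^{k-1}$ that are at most 1. Under Assumption 5.1, we have $\tilde J^*-\tilde J(\hat\pi)\le\epsilon$ with probability at least $1-\delta$ whenever*

$$n\ge c\,\frac{B^5H^7\,\theta\,\iota\ln^2n}{\epsilon^2}.$$

*For $d$-dimensional linear classes, $n=\tilde O(d^2B^5H^7\epsilon^{-2})$ suffices.*

*Proof.* Since $\alpha_{k+1}\le6BH\alpha_k$, the last term of Theorem 5.1 is at most

$$\frac{6B^2H\Gamma}{n\alpha_1}\sum_{k\ge1}2^{1-k}=\frac{36B^3H\Gamma}{n\epsilon}.$$

Each of the three terms is then at most $\epsilon/3$. □

For a general ladder, define

$$\mathfrak r_n=\max_{0\le k\le m}\ \alpha_{k+1}\min\Big\{1,\frac1{n\alpha_k^2}\Big\}.$$

The first $k$ with $\alpha_{k+1}\ge n^{-1/2}$ shows that $\mathfrak r_n\ge n^{-1/2}$.

**Theorem 5.2.** *Let $m\ge1$. Under Assumption 5.1 or Assumption 5.2, with probability at least $1-\delta$,*

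$$\tilde J^*-\tilde J(\hat\pi)\le(BH\ln n)^{cm}\,\theta\,\iota\,\mathfrak r_n .$$

The plain case follows from Theorem 5.1. The split case, whose only coverage condition is $B\ge2B^*$, is proved in Appendix B.3.

**Lemma 5.3.** *The minimum of $\mathfrak r_n$ over ladders of length $m$ is $n^{-(2^m-1)/(2^{m+1}-1)}$. It is attained by $\alpha_k=n^{-(2^m-2^{k-1})/(2^{m+1}-1)}$.*

*Proof.* Put $N=n\mathfrak r_n^2\ge1$. From $\alpha_{k+1}\le\mathfrak r_n\max\{1,n\alpha_k^2\}$, induction gives $\alpha_{k+1}\le\mathfrak r_nN^{2^k-1}$. Taking $k=m$ gives the lower bound. The stated ladder makes every inequality an equality. □

The best rates for $m=1,2,3,\dots$ are thus $n^{-1/3},n^{-3/7},n^{-7/15},\dots$, corresponding to $\epsilon^{-2-1/(2^m-1)}$ samples. With $m=\lceil\log_2\ln n\rceil$, Theorem 5.2 gives $n^{-1/2+o(1)}$ for fixed $B$, $H$ and $d$.

## 6 Lower Bounds

Put $D=\lceil\log_2(200n)\rceil$. In both theorems below, $n\ge180^4$ and $H\ge8D$. All environments in a family share $p_0$, $\mu$ and $\beta$, which the learner knows, and satisfy $\tilde J=J$. The learner may output any randomized history-dependent policy.

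**Theorem 6.1.** *For every ladder of length $m\ge0$, there are a finite family of environments and linear classes of dimension at most 40, with $B=70$, with the following properties. In each environment, the classes contain $(v_\alpha,f_\alpha)$ for all $\alpha\in\{0,\alpha_1,\dots,\alpha_m\}$. Every learner has expected suboptimality at least $c\,\mathfrak r_n$ in one of the environments.*

*Proof (sketch).* Two actions differ in value by order $\alpha_k$, and the worse one advances a hidden counter toward rare states. Rungs up to $\alpha_k$ avoid the worse action. Rungs from $\alpha_{k+1}$ on use only a safe exit, which costs order $\alpha_{k+1}$. No rung therefore depends on the counter. On a region of mass about $1/(n\alpha_k^2)$ the learner cannot identify the worse action, so it must exit or risk the rare states. See Appendix C.1 for the full proof. □

For fixed $m\ge1$ and $H=8D$, Theorems 5.2 and 6.1 match up to powers of $\ln n$. For $m=0$ the risk is constant. Thus the unregularized pair and restart coverage cannot by themselves replace $\tilde C_\infty$.

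**Theorem 6.2.** *For every integer $1\le G\le n^{1/3}$, there is a finite family of environments with the following properties. For each $\alpha\in(0,1]$, classes of at most $2G+1$ functions, with $B=8$, contain $(v_\alpha,f_\alpha)$ in every environment. Every learner has expected suboptimality at least $cH^{-1}\sqrt{G/n}$ in one of the environments.*

The proof is in Appendix C.2. Here $\theta\le2G+1$ and $\ln\mathcal N=O(\ln n)$. So for $H=8D$, the linear dependence on $\theta$ in Corollary 5.1 is optimal in this range, up to logarithms. Taking $G=\lfloor n^{1/3}\rfloor$ shows that a bound polynomial in $B$, $H$ and $\ln\mathcal N$ alone cannot have an exponent below 3.

## 7 Conclusion

When a bounded regularization path is linearly realizable, offline RL attains the parametric rate without an action gap, completeness or uniform coverage. The learner needs to recognize where its estimate is unreliable, and to have a more stable policy available there. The lower bounds quantify both needs.

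We have not optimized the powers of $B$ and $H$, nor treated misspecification or an unknown behavior policy. Our guarantees also use coverage from the restart distribution. Whether the exponent 2 is attainable under coverage from $p_0$ alone remains open.

## A Proof of Lemma 4.2

Put $\nu_i=\nu x_i+\lambda v_i\bar\mu$. Since $0\le\psi'\le\ell$ on $[0,B]$, the first-order conditions give the following.

(a) If $f_i>0$, then $e_{v_i}\ge0$. If $f_i<B$, then $e_{v_i}\le\alpha\ell$.

(b) $\mu\bar f_i\le\nu_i/H+\gamma\mathcal T_*(\mu\beta f_i)$, with equality where $v_i>0$.

(c) On $\operatorname{supp}\nu$, if $x_i>0$, then $v_i\ge v_j+3(i-j)\ell\alpha-\alpha$ for all $j$.

Where $v_i>0$, we have $\nu_i>0$, so (b) gives $\bar f_i>0$. By (a), $v_i$ is a Bellman subsolution, and $v_i\le\tilde v^*$. This proves (4).

**The bias of one branch.** Let $g_j=\tilde v^*-v_j\ge0$ and $b_j=(e_{v_j}-\alpha\ell)_+$. Pairing (b) with $v_j$ and with $\tilde v^*$, and using $e_{\tilde v^*}\le0$, gives

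$$\langle\nu_j,v_j\rangle=\mathbb E[f_j(r-e_{v_j})],\qquad\langle\nu_j,\tilde v^*\rangle\ge\mathbb E[f_jr].$$

By (a), it follows that $\langle\nu_j,g_j\rangle\ge\mathbb E[f_je_{v_j}]\ge B\,\mathbb Eb_j$.

On the other hand, every $\sigma\le\nu+\tilde v^*\bar\mu$ has $d_\sigma\le(B/2)\mu\beta$. Hence (1) gives

$$\langle\sigma,g_j\rangle\le\alpha\ell|\sigma|+(B/2)\,\mathbb Eb_j.$$

Since $\lambda\le1$, we may take $\sigma=\nu_j$, which yields $(B/2)\mathbb Eb_j\le\alpha\ell|\nu_j|$. Therefore

$$\langle\sigma,g_j\rangle\le\alpha\ell\,(|\sigma|+|\nu_j|)\qquad\text{for all }\sigma\le\nu.\tag{7}$$

**Halving.** Let $M_j=\langle\nu,\sum_{i\ge j}x_i\rangle$. Then $M_1=2$ and $|\nu_j|\le M_j-M_{j+1}+2\lambda$. If $x_i>0$ for some $i>j$, then (c) and $\ell\ge1$ give $g_j\ge2\ell\alpha$. Applying (7) to $\sigma=\nu\sum_{i>j}x_i$ thus yields $2M_{j+1}\le M_j+2\lambda$.

It follows that $M_I\le2^{2-I}+2\lambda$. Since $2^{-I}\le1/n\le\lambda$, we obtain $|\nu_I|\le8\lambda$.

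Finally, (c) gives $u\ge v_I-3I\ell\alpha$ on $\operatorname{supp}\nu$. Apply (7) with $j=I$ to $\sigma/L$, and use $\alpha\lambda=n^{-1/2}$. This proves (5). □

## B Proofs of Section 5

### B.1 Proof of Lemma 5.1

Let $K_z$ be the one-sample version of $\hat K$, and put

$$X_v=K_z(v,h_*)-K_z(v_*,h_*),\qquad Y_h=K_z(v_*,h_*)-K_z(v_*,h).$$

We first show that each such variable $Z$ satisfies

$$|Z-\mathbb EZ|\le A,\qquad\operatorname{Var}Z\le A\,\mathbb EZ,\tag{8}$$

where $A=36B^2H^2/\alpha$ for plain rungs and $A=36IB^2W^2(1/\alpha+1/\lambda)$ for split rungs. Write $\Delta$ for differences from the saddle point. For plain rungs, set $I=\lambda=1$.

*The variables $X_v$.* The gradient of $K(\cdot,h_*)$ at $v_*$ is nonnegative at all states, including unsupported ones, and vanishes where $v_*>0$. Hence $\mathbb EX_v\ge\frac\lambda2\sum_i\|\Delta v_i\|_{\bar\mu}^2$. Apart from its deterministic $p_0$ term, $X_v$ is bounded in absolute value by

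$$3BH\sum_i\big(|\Delta v_i(s)|+\gamma|\Delta v_i(s')|\big).$$

So $\operatorname{Var}X_v\le18IB^2H^2\sum_i\|\Delta v_i\|_{\bar\mu}^2$, and (8) holds.

*The variables $Y_h$.* For $v\in[0,1]^{\mathcal S}$, every sample has $|r+H(\gamma v(s')-v(s))|\le H$. For plain rungs, $|Y_h|\le2BH|\Delta f|$ and $\mathbb EY_h\ge\frac\alpha2\|\Delta f\|^2$, which gives (8).

For split rungs, the random part of $Y_h$ is at most $W\sum_i(|\Delta f_i|+|\Delta x_i|)$ in absolute value. Since $\psi''\ge1/(2B)$,

$$\mathbb EY_h\ge\frac{\alpha}{4B}\sum_i\big(\|\Delta f_i\|^2+\|\Delta x_i\|_\nu^2\big).$$

So $\operatorname{Var}Y_h\le(8IBW^2/\alpha)\,\mathbb EY_h$, and (8) holds again.

*Concentration.* By the same Lipschitz bounds, the family of all $X_v$ and $Y_h$ has an internal sup-norm net at scale $A/n$. Its size is at most $2\mathcal N$ for plain rungs. For split rungs it is at most $2\mathcal N^{2I}$, by choosing one feasible tuple from each product of net balls that contains one.

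Put $t=\iota$ or $t=2I\iota$ respectively, so that $\zeta=8At/n$. By Bernstein's inequality and a union bound over the nets of all rungs, with probability at least $1-\delta$ every net element satisfies

$$\hat{\mathbb E}Z\ge\mathbb EZ-\sqrt{2At\,\mathbb EZ/n}-\frac{2At}{3n}\ge\frac12\mathbb EZ-\frac{5At}{3n}.$$

Hence $\hat{\mathbb E}Z\ge\frac12\mathbb EZ-\zeta/2$ for every $Z$. With $\hat K_*=\hat K(v_*,h_*)$, we get

$$\hat G(h_*)\ge\hat K_*-\zeta/2,\qquad\hat G(h)\le\hat K(v_*,h)\le\hat K_*-\tfrac12\mathbb EY_h+\zeta/2.$$

These inequalities imply $h_*\in\mathcal C$, and $\mathbb EY_h\le4\zeta$ for all $h\in\mathcal C$. □

### B.2 Proof of Lemma 5.2

For the analysis, stop the run as soon as one of three things happens: time $\tau$ is reached, rung $m+1$ is called, or the current branch has value zero at the current state. All actions before stopping are supported. Define

$$\sigma_k(s)=\sum_{t<\tau}\gamma^t\Pr(\text{the stopped run calls rung }k\text{ at time }t\text{ in state }s).$$

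Each rung is called at most once, so $|\sigma_k|\le1$. Let $u_k(s)$ be the value of the branch adopted by a call at $s$. If no branch is open, use any branch with positive share.

**Value.** Define a potential that starts at $\tilde v^*(s_0)$. A call to rung $k$ resets it to $u_k$, and between calls it equals the current branch's value at the current state. The potential never exceeds $\tilde v^*$, so a call at $s$ lowers it by at most $\tilde v^*(s)-u_k(s)$.

Every action taken has $f_i\ge f_i^->0$. By (4), it satisfies $v_i\le(1-\gamma)r+\gamma\mathcal Tv_i$. When the run stops, the discounted potential is at most $\gamma^\tau\le1/n$. Telescoping, and discarding the nonnegative rewards after stopping, gives the suboptimality bound.

**Domination.** Define $\sigma_k'$ in the same way as $\sigma_k$, with $\gamma/\kappa$ in place of $\gamma$. Since $\kappa^\tau\le e$, we have $\sigma_k\le e\sigma_k'$. We prove $\sigma_k'\le L_k\nu$ by induction on $k$, starting from $\sigma_1'=p_0$.

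Fix a branch $i$ of rung $k$. Put $\pi_i=\beta f_i/\bar f_i$, with $\pi_i=0$ where $\bar f_i=0$. At a reliable state, the action probabilities satisfy

$$\beta f_i^-\big/\,\overline{f_i^-}\le\kappa\beta f_i\big/\,\overline{f_i^+}\le\kappa\pi_i.$$

Let $V_t$ count the expected visits up to time $t$ that the stopped run makes to $\{v_i>0\}$ while holding this branch, discounted by $\gamma/\kappa$. The branch is adopted only where $2Ix_i\ge1$. Hence

$$V_t\le2IL_k\nu x_i+\gamma\mathcal T_*(V_{t-1}\pi_i),\qquad V_{-1}=0.$$

By (4) and induction on $t$, we get $V_t\le2IHL_k\,\mu\bar f_i$. Summing over the two ways of calling rung $k+1$ gives

$$\sigma'_{k+1}\le L_k\nu\,\mathbb I\{\text{no branch is open}\}+2IHL_k\sum_i\mu\bar f_i\,\mathbb I\{v_i>0,\ i\text{ is unreliable}\}.$$

The right side is at most $(1+2I^2BH)L_k\nu\le L_{k+1}\nu$. Its mass is at most $2IHL_k\phi_k$. □

### B.3 Proof of Theorem 5.2 for Split Rungs

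Work on the event of Lemma 5.1, fix rung $k$, and put $\Lambda=BH\ln n$. Since $\psi''(t)=1/(t+1/n)$, the Bregman divergence of $\psi$ between $t$ and $t'$ is the unnormalized relative entropy between $t+1/n$ and $t'+1/n$. It is therefore at least

$$\Big(\sqrt{t+1/n}-\sqrt{t'+1/n}\Big)^2\ge\tfrac12\big(\sqrt t-\sqrt{t'}\big)^2-1/n.$$

By Lemma 5.1, every $(f',x')\in\mathcal C$ then satisfies

$$\max\Big\{\big\|\sqrt{f_i'}-\sqrt{f_i}\big\|^2,\ \|x_i'-x_i\|_\nu^2\Big\}\le\varepsilon_k^2:=\frac{8\zeta}{\alpha_k}+\frac2n\le\Lambda^c\iota\Big(\frac1{n\alpha_k^2}+\frac1{\sqrt n}\Big).$$

If no branch is open at a state, then some $i$ has $x_i-x_i^->1/(2I)$ there. By Chebyshev's inequality and Definition 3.1, such states have $\nu$-mass at most $4I^3\theta\varepsilon_k^2$.

At a state where branch $i$ is unreliable, (6) and Cauchy–Schwarz give

$$\bar f_i\le\overline{f_i^+}\le4(\tau+1)^2\sum_a\beta(a|s)\Big(\sqrt{f_i^+}-\sqrt{f_i^-}\Big)^2.$$

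The expectation of the right side is at most $16(\tau+1)^2\theta\varepsilon_k^2$. Thus $\phi_k\le\Lambda^c\theta\varepsilon_k^2$.

Insert this and (5) into Lemma 5.2, using $L_k\le\Lambda^{cm}$ and $\tilde v^*-u_{m+1}\le1=\alpha_{m+1}$. We obtain

$$\tilde J^*-\tilde J(\hat\pi)\le\Lambda^{cm}\theta\iota\Big(\alpha_1+\sum_{k=1}^m\frac{\alpha_{k+1}}{n\alpha_k^2}+\frac1{\sqrt n}\Big).$$

Since every $\alpha_k\ge n^{-1/2}$, each term in the parentheses is at most $\mathfrak r_n$. □

## C Proofs of Section 6

Both constructions use a set $X$ of $2^DN$ states, where $N$ will be large. A known subset of $N$ *flagged* states forms cell $D$. The other states are partitioned uniformly at random into cells $i=0,\dots,D-1$ of sizes $2^{D-1-i}N$. A transition into a cell selects a uniform member of it.

We use three moves: *keep* the cell index, *advance* it from $i$ to $\min\{i+1,D\}$, or *reset* it to 0. Keeping preserves the uniform distribution on $X$. So does an equal mixture of advancing and resetting.

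An action is a letter together with a bit. The correct bit is 0 at unflagged states and $\xi\in\{0,1\}$ at flagged ones. A wrong bit, and all probability not assigned below, leads to an absorbing state $O$. Unspecified rewards are zero. Put $\eta=1/(H-1)$, so that

$$\gamma\eta=1/H,\qquad\gamma(1-\eta)=1-2/H,\qquad(1-\eta)^{2D}\ge5/7.$$

We use the identity expressing suboptimality as the expected discounted sum of the gaps $v^*(s_t)-q^*(s_t,a_t)$, with values normalized to $[0,1]$.

### C.1 Proof of Theorem 6.1

Choose $k$ attaining the maximum in $\mathfrak r_n$. Terms with $\alpha_k>1/180$ are less than $n^{-1/2}$, so $\alpha_k\le1/180$. Put

$$\alpha_-=\max\{\alpha_k,n^{-1/2}\},\quad\alpha_+=\alpha_{k+1},\quad\Delta=40\alpha_-,\quad u=\tfrac14+\tfrac\Delta2,\quad\rho=\frac1{5000\,n\Delta^2}.$$

**Construction.** The states are $X\cup\{P,Q,O\}$, and the letters are $\mathsf L,\mathsf R,\mathsf Z,\mathsf S$. One of $\mathsf L,\mathsf R$ is *good* and the other is *bad*. The good letter and $\xi$ are independent and uniform. With the correct bit, the transitions from $X$ are as follows.

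| Letter | $\beta$ for each bit | Within $X$ | Leaving $X$ |
|---|---|---|---|
| good | $1/10$ | keep, w.p. $1-\eta$ | to $P$ w.p. $\eta(\frac12+\Delta)$ |
| bad | $1/10$ | advance, w.p. $1-\eta$ | to $P$ w.p. $\eta/2$ |
| $\mathsf Z$ | $1/5$ | reset, w.p. $(1-\eta)/2$ | |
| $\mathsf S$ | $1/10$ | | to $Q$ w.p. $(1-\alpha_+)u/\gamma$ |

At $P$ and $Q$, one fixed action loops with reward 1. Its behavior probability is $1/10$ at $P$ and 1 at $Q$. The behavior at $O$ is deterministic. Let $p_0=\mu$ give mass $\rho$ to each of $X$ (uniformly), $P$ and $Q$, and the rest to $O$.

The optimal value on $X$ is $u$. The measures $\nu$ and $\bar\mu$ are uniform on $X$, because the data advance and reset with equal probability.

There are five visible types of state: unflagged, flagged, $P$, $Q$ and $O$. Let $\mathcal V$ contain all $[0,1]$-valued functions of the type. Let $\mathcal F$ contain all $[0,70]$-valued functions of the type and the action.

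**Realizability.** Merge $X$ into one state, identifying the correct bits, and let $(v,f)$ solve (2)–(3) in the merged MDP. At $X$, the residuals are

$$e_{\rm good}=2(uv_P-v_X),\qquad e_{\rm bad}=e_{\rm good}-\Delta v_P,\qquad e_{\mathsf S}=H\big((1-\alpha_+)uv_Q-v_X\big).$$

The loops have residuals $1-v_P$ and $1-v_Q$. All other residuals are nonpositive, so the corresponding weights vanish.

We have $\bar\mu(X)\le2\rho$ and $\bar\mu(P),\bar\mu(Q)\le3\rho$. Condition (3) at $X$, $P$ and $Q$ then gives, in turn,

$$2(f_{\rm good}+f_{\rm bad})+Hf_{\mathsf S}\le40,\qquad f_P\le70,\qquad f_Q\le9.\tag{9}$$

It also gives $f_P\ge20$ if $v_P>0$. By (2),

$$1-70\alpha\le v_P\le(1-20\alpha)_+,\qquad v_Q\ge1-9\alpha.$$

Every strength in the ladder falls into one of two cases.

- If $\alpha\le\alpha_-$, then $v_P\ge1/2$, so $e_{\rm bad}\le20\alpha-\Delta/2\le0$.
- If $\alpha\ge\alpha_+$, then $e_{\mathsf S}\le40\alpha/H$ implies $v_X\ge u(1-10\alpha)-40\alpha/H^2\ge u(1-20\alpha)$. Since also $v_X\ge0$, we get $v_X\ge uv_P$, so $e_{\rm bad}\le0$.

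In both cases $f_{\rm bad}=0$, so all weighted transitions within $X$ keep the cell. Extend $(v,f)$ to be constant on $X$, with the bits corrected at flagged states. Every term in (3) is then uniform on $X$, and the extension satisfies (2)–(3) in the original MDP. By uniqueness it equals $(v_\alpha,f_\alpha)$, which therefore belongs to the classes.

For $\alpha=0$, the optimal policy plays the good letter and keeps the cell. So $f_0$ depends only on the type and the action. It obeys the flow bounds (9), and $f_0\le8$ at $O$. Hence $(v_0,f_0)$ belongs to the classes as well.

**Indistinguishability.** Consider the dataset together with the first $2D+1$ steps of a deployment started in cell 0. We compare this with a *reference experiment* that differs in two ways:

1. Every occurrence of an unflagged state receives a fresh, uniformly random label.
2. The data come from the merged MDP, with all states of $X$ shown as unflagged and with both $\mathsf L$ and $\mathsf R$ reaching $P$ with probability $\eta/2$.

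Reveal the random partition only as states occur. Until a state repeats, each new unflagged label is uniform among the unused ones, whatever its cell. A repetition has probability at most $(2n+2D+1)^2/N$, which is below $1/100$ for large $N$. A flagged state occurs in the data with probability at most $2n2^{-D}\le1/100$. Changing the probability of reaching $P$ costs at most $4n\rho\Delta^2$ in relative entropy, hence at most $1/50$ in total variation. The two experiments, including the good letter and $\xi$, are therefore within total variation $1/20$.

**Loss.** In the reference experiment, let the *script* be the first $2D$ actions that the learned policy would take if it saw only unflagged states. The script is independent of the good letter, of $\xi$, and of the coins deciding whether $\mathsf L$ and $\mathsf R$ stay in $X$. With probability at least $5/7$, the first $2D$ coins all say to stay. On this event there are two cases.

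- The script contains an action other than $(\mathsf L,0)$ and $(\mathsf R,0)$. Then the run either takes such an action at an unflagged state or reaches a flagged state first.
- The script contains only those two actions. Then with probability at least $1/2$ it contains $D$ bad letters, and the run reaches a flagged state.

At the first flagged state, the chosen bit is wrong with probability $1/2$. In the true experiment, the run therefore plays $\mathsf S$, $\mathsf Z$ or a wrong bit in $X$ by time $2D$ with probability at least $5/28-1/20>1/8$. Each such action has gap at least $\alpha_+u/2\ge\alpha_+/8$.

Cell 0 has initial probability $\rho/2$, and $\gamma^{2D}\ge3/4$. The average suboptimality over the family is thus at least $c\rho\alpha_+\ge c\,\mathfrak r_n$. □

### C.2 Proof of Theorem 6.2

Take $G$ disjoint copies of $X\cup\{P\}$. Let $p_0=\mu$ give mass $1/(2G)$ to each copy of $X$ (uniformly) and to each copy of $P$. Only the letters $\mathsf L$ and $\mathsf R$ are available, and both stay in $X$ with probability $1-\eta$. The behavior policy is uniform on $X$ and always takes the rewarding loop at $P$. Put $\Delta=\frac1{100}\sqrt{G/n}$. A copy is of one of two kinds.

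- In an *ordinary* copy, both letters keep the cell, and $\xi=0$. The letters $\mathsf L$ and $\mathsf R$ reach $P$ with probabilities $\eta(\frac12+\Delta)$ and $\eta/2$ respectively.
- In a *trap*, $\mathsf L$ advances and $\mathsf R$ resets. Both reach $P$ with probability $\eta/2$.

In world 0, every copy is ordinary. In world $(j,\xi)$, copy $j$ is a trap with bit $\xi$, and the others are ordinary.

**Realizability.** Conditions (2)–(3) decouple over the copies. In a merged trap, (2) gives the two letters equal weights. In both kinds of copy, the data and the weighted transitions therefore preserve the uniform distribution on $X$. As in Appendix C.1, the merged solution extends to the true saddle point, now for every $\alpha$. It depends on the world but not on the partitions, so $2G+1$ functions suffice for each class. Condition (3) bounds the weights by 8 on $X$ and by 7 at $P$.

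**Loss.** Use the reference experiment with fresh labels and with data from the merged world 0. For every world, it is within total variation $1/20$ of the true experiment. This follows as before, because the relative entropy is now at most $2n\Delta^2/G$. Let $\chi_j$ be the reference probability that the script in copy $j$ begins with $D$ plays of $(\mathsf L,0)$.

Suppose that some $\chi_j\ge1/2$. In world $(j,\xi)$ with uniform $\xi$, a run from cell 0 of copy $j$ plays a wrong bit by time $D$ with probability at least $5/28-1/20$. That action has gap $1/4$. The suboptimality is at least $c/G\ge c\sqrt{G/n}$.

Otherwise every $\chi_j<1/2$. In world 0, a run from cell 0 of any copy then plays an action of gap at least $\Delta/H$ by time $D$ with probability at least $5/14-1/20$. The suboptimality is at least $c\Delta/H$, which is of order $H^{-1}\sqrt{G/n}$. □
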